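\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bZ}{\boldsymbol{Z}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\poly}{poly}

\title{Two coupled binary searches suffice\\ for testing monotonicity of halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Servedio, Tan and Waingarten proved that monotonicity of a halfspace over $\bits^n$ can be tested adaptively, with one-sided error, using $\poly(\log n,1/\eps)$ queries. We give a short, elementary and self-contained proof of their theorem. Our tester runs a binary search from two points at once, and its analysis rests on a counting identity for halfspaces of two variables. The proof also lowers the query complexity from $\tilde O(\log^{42}n/\eps^{90})$ to $O(\log n/\eps^2)$, which is optimal for every sufficiently small constant~$\eps$.
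\end{abstract}

\section{Introduction}

A monotonicity tester queries an unknown function $f\colon\bits^n\to\bits$ and must decide whether $f$ is monotone or $\eps$-far from every monotone function. Goldreich et al.\ \cite{GGLRS00} posed the problem and solved it with $O(n/\eps)$ queries. A sequence of improvements led to the non-adaptive $\tilde O(\sqrt n/\eps^2)$-query tester of Khot, Minzer and Safra \cite{KMS15}.

Non-adaptive testers cannot do much better, even when $f$ is promised to be a \emph{halfspace}, or linear threshold function (LTF). Chen, De, Servedio and Tan \cite{CDST15} showed that for every $\delta>0$ there is an $\eps>0$ for which they need $\Omega(n^{1/2-\delta})$ queries under this promise, with two-sided error allowed.

\paragraph{The effect of adaptivity.}
For general functions, an $\Omega(n^{1/2-\delta})$ lower bound is now known for adaptive testers as well \cite{CCCPS25}. LTFs behave very differently. Belovs and Blais \cite{BB16} showed that $\log n+O_\eps(1)$ adaptive queries suffice for LTFs whose weight vector $w$ satisfies $\max_i|w_i|=O(\|w\|_2/\sqrt n)$. Chen, Servedio, Tan and Waingarten \cite{CSTW17} then handled all LTFs, with a one-sided tester making $\tilde O(\log^{42}n/\eps^{90})$ queries. We give a simple proof of their theorem, in the following stronger form.

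\begin{theorem}[Main]\label{thm:main}
There is an adaptive algorithm which, given $\eps>0$ and query access to an LTF $f\colon\bits^n\to\bits$, makes at most $\lceil 1/\eps^2\rceil\cdot(4\lceil\log_2 n\rceil+2)$ queries and behaves as follows.
\begin{itemize}
\item On a monotone $f$, it always outputs ``monotone.''
\item On an $f$ that is $\eps$-far from monotone, it outputs ``non-monotone'' with probability at least $2/3$.
\end{itemize}
\end{theorem}

An adaptive algorithm with $q$ queries can be simulated by a non-adaptive one with fewer than $2^q$ queries, so \cite{CDST15} implies an adaptive lower bound of $\Omega(\log n)$, as noted in \cite{BB16}. The query complexity of the problem is therefore $\Theta(\log n)$ for every sufficiently small constant $\eps$.

\subsection{A high-level overview of the algorithm}

Let $f(x)=\sign(w\cdot x-\theta)$. Any edge of the hypercube on which $f$ changes value reveals the sign of the corresponding weight, so it is enough to find such an edge in a direction $i$ with $w_i<0$. Writing $\Inf_i(f)$ for the influence of the $i$th variable, we prove two statements.
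\begin{enumerate}
\item[(i)] If $f$ is $\eps$-far from monotone, then $\sum_{i:w_i<0}\Inf_i(f)^2\ge 4\eps^2/3$.
\item[(ii)] There is an $O(\log n)$-query procedure which, for every $i$, returns such an edge in direction $i$ with probability at least $\Inf_i(f)^2$.
\end{enumerate}
The tester calls this procedure $\lceil1/\eps^2\rceil$ times.

\subsection{The search procedure and why it works}

Write $x^T$ for the point $x$ with the coordinates in $T\subseteq[n]$ flipped, and call $T$ \emph{pivotal at $x$} if $f(x)\ne f(x^T)$. Ordinary binary search keeps a point and a set that is pivotal at it, and halves the set in each round. It always finds an edge, but the distribution of that edge is hard to control. The quantity $\Inf_i(f)^2$ is the probability that $\{i\}$ is pivotal at \emph{two} independent points, which suggests keeping two points instead.

\begin{definition}\label{def:twin}
A \emph{twin} of $f$ is a triple $(T,x,y)$, with $T\subseteq[n]$ and $x,y\in\bits^n$, such that $x$ and $y$ agree on $T$, and $T$ is pivotal at both $x$ and $y$. We allow $x=y$.
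\end{definition}

In each round our search splits $T$ into two halves. Flipping these halves generates a square of four points from $x$, and another from $y$. The search moves to a uniformly random twin made of one half of $T$ and one point from each square. When $f$ is an LTF, such a pair of squares always has \emph{exactly twice as many ways out as ways in}. So every round divides the probability of a state by exactly two, and (ii) follows by counting the final states.

\subsection{Relation to earlier work}

To our knowledge, the only earlier proof of a $\poly(\log n,1/\eps)$ bound for all LTFs is that of \cite{CSTW17}. Their algorithm builds a restriction in stages. In each stage it locates and removes the influential variables, and it keeps the restricted function regular, balanced and far from monotone. Their analysis uses the Berry--Ess\'een theorem, procedures for estimating Fourier weights, and a theorem comparing two notions of regularity. Our algorithm estimates nothing and treats large and small weights alike, and our proof uses no result about LTFs from the literature.

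Several ingredients have precedents. Randomized binary search was introduced to this problem in \cite{BB16}. Chakrabarty and Seshadhri \cite{CS19} used binary search to test functions of total influence $I$ with $I\cdot\poly(\log n,1/\eps)$ queries, but an LTF can have $I=\Theta(\sqrt n)$. Statement (i) replaces a lemma of \cite{BB16,CSTW17} on the squared negative \emph{weights} of a \emph{regular} LTF. Like \cite{CSTW17}, we compare $f$ with the LTF obtained by deleting its negative weights. We then adapt the argument of Gotsman and Linial \cite{GL94}, who bounded the low-degree Fourier weight of an LTF by correlating it with its linear form and applying Khintchine's inequality.

As for (ii), the observation that an LTF is still an LTF when blocks of variables are flipped as units is the basis of Peres's noise sensitivity bound \cite{Per04}. Expressing squared Fourier coefficients through pairs of points, and following them down a binary tree, goes back to \cite{GL89,KM93}. Preserving an exact distribution by resampling within a small cell at each step is the principle of the gate-by-gate simulation of quantum circuits by Bravyi, Gosset and Liu \cite{BGL22}. We have not seen the search over twins, or the identity behind it (Lemma~\ref{lem:squares}), elsewhere.

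\subsection{Organization}

Section~\ref{sec:background} fixes notation and recalls two elementary inequalities. Section~\ref{sec:structural} proves (i) and the counting identity, Section~\ref{sec:search} proves (ii), and Section~\ref{sec:tester} deduces Theorem~\ref{thm:main}.

\section{Background}\label{sec:background}

Random variables are in boldface, and $\bx$ is always uniform over $\bits^n$. A function $f$ is \emph{monotone} if changing a coordinate from $-1$ to $1$ never decreases it. It is \emph{$\eps$-far from monotone} if $\dist(f,g):=\Pr[f(\bx)\ne g(\bx)]\ge\eps$ for every monotone $g\colon\bits^n\to\bits$.

\subsection{LTFs, edges and influences}

An \emph{LTF} is a function $f(x)=\sign(w\cdot x-\theta)$ with $w\in\mathbb R^n$ and $\theta\in\mathbb R$, where $\sign(r)$ is $1$ for $r\ge0$ and $-1$ for $r<0$. The algorithm does not know $w$ or $\theta$.

A pair of points is \emph{bi-chromatic} if $f$ takes different values on them. An \emph{edge in direction $i$} is a pair $\{x,x^{\{i\}}\}$. It is \emph{anti-monotone} if $f$ decreases along it when $x_i$ goes from $-1$ to $1$. A monotone function has no anti-monotone edge. In an LTF with $w_i<0$, every bi-chromatic edge in direction $i$ is anti-monotone.

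The \emph{influence} of variable $i$ is $\Inf_i(f)=\Pr[f(\bx)\ne f(\bx^{\{i\}})]$. It satisfies
\begin{equation}\label{eq:inf}
\big|\E[f(\bx)\bx_i]\big|=\tfrac12\,\big|\E[(f(\bx)-f(\bx^{\{i\}}))\,\bx_i]\big|\le\Inf_i(f).
\end{equation}

\subsection{Two standard inequalities}

\begin{fact}[Khintchine]\label{fact:khintchine}
If $\bY=\sum_i c_i\bx_i$ with $\sum_i c_i^2=1$, then $\E|\bY|\ge1/\sqrt3$.
\end{fact}
\begin{proof}
Expanding gives $\E[\bY^2]=1$ and $\E[\bY^4]=3-2\sum_i c_i^4\le3$. By H\"older's inequality, $\E[\bY^2]\le(\E|\bY|)^{2/3}(\E[\bY^4])^{1/3}$.
\end{proof}

\begin{fact}[Chebyshev]\label{fact:chebyshev}
If $\bZ$ takes finitely many real values and $\varphi$ is non-decreasing, then $\E[\bZ\varphi(\bZ)]\ge\E[\bZ]\E[\varphi(\bZ)]$.
\end{fact}
\begin{proof}
Expand $\E[(\bZ-\bZ')(\varphi(\bZ)-\varphi(\bZ'))]\ge0$, where $\bZ'$ is an independent copy of $\bZ$.
\end{proof}

\section{Two structural results about LTFs}\label{sec:structural}

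Throughout this section, $f(x)=\sign(w\cdot x-\theta)$ is an arbitrary LTF.

\subsection{Far-from-monotone LTFs have large squared negative influence}

\begin{lemma}\label{lem:negative}
Let $N=\{i:w_i<0\}$. If $f$ is $\eps$-far from monotone, then $\sum_{i\in N}\Inf_i(f)^2\ge4\eps^2/3$.
\end{lemma}

\begin{proof}
Since $f$ is not monotone, $N$ is nonempty, and we may rescale $(w,\theta)$ so that $\sum_{i\in N}w_i^2=1$. The function $g(x)=\sign(\sum_{i\notin N}w_ix_i-\theta)$ is monotone, so $\dist(f,g)\ge\eps$. Put
\[
\bY=\sum_{i\in N}w_i\bx_i\qquad\text{and}\qquad\bR=\sum_{i\notin N}w_i\bx_i-\theta,
\]
so that $f(\bx)=\sign(\bR+\bY)$ and $g(\bx)=\sign(\bR)$. The variable $\bY$ is symmetric and independent of $\bR$. Hence, conditioned on $|\bY|=r$, the probability that $f(\bx)\ne g(\bx)$ is
\[
\varphi(r):=\tfrac12\Pr[-r\le\bR<0]+\tfrac12\Pr[0\le\bR<r].
\]
The function $\varphi$ is non-decreasing, and $\E[\varphi(|\bY|)]=\dist(f,g)\ge\eps$.

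Whenever $f(\bx)\ne g(\bx)$, we have $(f(\bx)-g(\bx))\bY=2|\bY|$. Also $\E[g(\bx)\bY]=0$ by independence. Using Fact~\ref{fact:chebyshev} and then Fact~\ref{fact:khintchine}, we obtain
\[
\E[f(\bx)\bY]=\E\big[(f(\bx)-g(\bx))\bY\big]=2\E\big[|\bY|\,\varphi(|\bY|)\big]\ge2\eps\E|\bY|\ge\frac{2\eps}{\sqrt3}.
\]
On the other hand, \eqref{eq:inf} and Cauchy--Schwarz give
\[
\E[f(\bx)\bY]\le\sum_{i\in N}|w_i|\Inf_i(f)\le\Big(\sum_{i\in N}\Inf_i(f)^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Splitting a set doubles the number of twins}

Given a partition of a set $T\subseteq[n]$ into nonempty parts $A$ and $B$, the \emph{square} of a point $z$ is
\[
Q(z)=\{z,\,z^A,\,z^B,\,z^T\}.
\]
These squares partition $\bits^n$. Each has two \emph{$A$-sides} $\{u,u^A\}$, two \emph{$B$-sides} $\{u,u^B\}$, and two \emph{diagonals} $\{u,u^T\}$.

\begin{lemma}\label{lem:squares}
Suppose that $x$ and $y$ agree on $T$. For $C\in\{A,B,T\}$, let $m_C$ be the number of pairs $(u,v)\in Q(x)\times Q(y)$ such that $(C,u,v)$ is a twin. Then
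\[
m_A+m_B=2m_T.
\]
\end{lemma}

\begin{proof}
Let $a=\sum_{i\in A}w_ix_i$ and $b=\sum_{i\in B}w_ix_i$; these sums are the same for $y$. Flipping $A$ in both $x$ and $y$ changes neither square, and likewise for $B$. Since the roles of $A$ and $B$ can also be exchanged, we may assume that $a\ge b\ge0$.

For $(r,s)\in\bits^2$, give the label $(r,s)$ to the point of $Q(x)$ obtained from $x$ by multiplying the coordinates in $A$ by $r$ and those in $B$ by $s$. Label $Q(y)$ in the same way. A point of $Q(x)$ and a point of $Q(y)$ agree on $A$ exactly when they have the same $r$, and agree on $B$ exactly when they have the same $s$.

On each square, $f$ has the form $\sign(ar+bs-\theta')$, where only $\theta'$ depends on the square. Because $-a-b\le-a+b\le a-b\le a+b$, this function is one of the following.
\begin{center}
\begin{tabular}{l|ccc}
 & \multicolumn{3}{c}{bi-chromatic}\\
$f$ on the square & $A$-sides & $B$-sides & diagonals\\ \hline
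a constant & $0$ & $0$ & neither\\
$\mathrm{AND}(r,s)$ or $\mathrm{OR}(r,s)$ & $1$ & $1$ & only $\{(-1,-1),(1,1)\}$\\
the dictator $r$ & $2$ & $0$ & both
\end{tabular}
\end{center}
Each choice of one bi-chromatic $A$-side from each square contributes $2$ to $m_A$, one pair for each value of $r$. The same holds for $B$-sides and $m_B$. Each labeled diagonal that is bi-chromatic in both squares contributes $2$ to $m_T$. This accounts for all twins.

If $f$ is constant on either square, all three counts are therefore zero. Otherwise $(m_A,m_B,m_T)$ equals $(2,2,2)$, $(4,0,2)$ or $(8,0,4)$, according as $f$ is the dictator on neither, one or both of the squares. In every case $m_A+m_B=2m_T$.
\end{proof}

\section{An algorithmic tool for LTFs}\label{sec:search}

In this section we assume that $n=2^k$.

\begin{framed}
\noindent Subroutine {\tt Twin-Search}$(f)$

\smallskip
\noindent{\bf Input:} Query access to an LTF $f\colon\bits^n\to\bits$.

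\noindent{\bf Output:} A bi-chromatic edge of $f$, or ``fail.''
\begin{enumerate}
\item Draw $x\in\bits^n$ uniformly. If $f(x)=f(-x)$, return ``fail.'' Otherwise set $T=[n]$ and $y=x$, so that the \emph{state} $(T,x,y)$ is a twin.
\item Repeat for $k$ rounds:
\begin{enumerate}
\item Split $T$ into its first half $A$ and its second half $B$. Query $f$ on $Q(x)\cup Q(y)$.
\item List all twins $(C,u,v)$ with $C\in\{A,B\}$, $u\in Q(x)$ and $v\in Q(y)$. Replace $(T,x,y)$ by a uniformly random twin from the list.
\end{enumerate}
\item Now $|T|=1$. Return the edge $\{x,x^T\}$.
\end{enumerate}
\end{framed}

By Lemma~\ref{lem:squares}, the list in Step 2(b) has $2m_T$ entries. It is nonempty because the current state is counted in $m_T$. So the subroutine is well defined, its state is always a twin, and any edge it returns is bi-chromatic.

\begin{lemma}\label{lem:search}
{\tt Twin-Search}$(f)$ makes at most $4k+2$ queries. For every $i\in[n]$, it returns a bi-chromatic edge in direction $i$ with probability at least $\Inf_i(f)^2$.
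\end{lemma}

\begin{proof}
Step 1 makes two queries. At the start of each round the values of $f$ at $x,x^T,y,y^T$ are already known, so the round needs at most four new queries.

Say that $T$ has \emph{depth $t$} if there is a chain $[n]=T_0\supset T_1\supset\dots\supset T_t=T$ in which each set is the first or second half of the one before. The chain is determined by $T$. Write $x\sim_T y$ if $y$ is obtained from $x$ by flipping a union of some (possibly none) of the $t$ disjoint blocks $T_0\setminus T_1,\dots,T_{t-1}\setminus T_t$. This is an equivalence relation with classes of size $2^t$, and equivalent points agree on $T$.

\begin{claim}\label{claim:uniform}
Let $(T,x,y)$ be a twin such that $T$ has depth $t$ and $x\sim_T y$. Then the subroutine is in state $(T,x,y)$ after $t$ rounds with probability exactly $2^{-n-t}$.
\end{claim}

\begin{proof}
We use induction on $t$. For $t=0$ we have $T=[n]$ and $y=x$, and Step 1 draws $x$ with probability $2^{-n}$.

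Now let $(C,u,v)$ be a twin such that $C$ has depth $t+1$ and $u\sim_C v$. Let $T$ be the set of depth $t$ containing $C$, and define squares using its two halves. By the definition of $\sim_C$, we have $u\sim_T v'$ for some $v'\in\{v,v^{T\setminus C}\}$. In particular $u$ and $v'$ agree on $T$, so Lemma~\ref{lem:squares} applies to the squares $Q(u)$ and $Q(v')=Q(v)$. Their counts satisfy $2m_T\ge m_C\ge1$.

The states from which round $t+1$ can move to $(C,u,v)$ are exactly the $m_T$ twins $(T,x,y)$ with $x\in Q(u)$ and $y\in Q(v)$. Each of them satisfies $x\sim_T y$, because $x$ and $y$ agree on $T$, and outside $T$ they coincide with $u$ and $v'$ respectively. By induction, each is the state after $t$ rounds with probability $2^{-n-t}$. Each produces the same list of $2m_T$ twins in Step 2(b). The probability of reaching $(C,u,v)$ is therefore
\[
m_T\cdot2^{-n-t}\cdot\frac1{2m_T}=2^{-n-(t+1)}.\qedhere
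\]
\end{proof}

Fix $i\in[n]$. The set $\{i\}$ has depth $k$, so $\sim_{\{i\}}$ has $2^{n-k}$ classes, each of size $2^k$. For a class $K$, let $p_K$ be the fraction of its points at which $\{i\}$ is pivotal. The average of $p_K$ over all classes is $\Inf_i(f)$, and there are $(2^kp_K)^2$ twins $(\{i\},x,y)$ with $x,y\in K$. By Claim~\ref{claim:uniform} and Cauchy--Schwarz, the subroutine ends with $T=\{i\}$ with probability at least
\[
2^{-n-k}\sum_K(2^kp_K)^2=\frac1{2^{n-k}}\sum_Kp_K^2\ge\Big(\frac1{2^{n-k}}\sum_Kp_K\Big)^2=\Inf_i(f)^2.\qedhere
\]
\end{proof}

\section{The tester and its analysis}\label{sec:tester}

\subsection{The algorithm}

By adding variables of weight zero, we may take the number of variables to be $2^k$, where $k=\lceil\log_2n\rceil$. This preserves monotonicity. It also preserves being $\eps$-far from monotone: given a monotone function on the larger cube, some fixing of the new variables yields a monotone function that is at least as close to $f$.

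\begin{framed}
\noindent Algorithm {\tt Twin-Tester}$(f,\eps)$

\smallskip
\noindent{\bf Input:} Query access to an LTF $f$, and a parameter $\eps>0$.

\noindent{\bf Output:} ``monotone'' or ``non-monotone.''
\begin{enumerate}
\item Make $\lceil1/\eps^2\rceil$ independent calls to {\tt Twin-Search}$(f)$.
\item Output ``non-monotone'' if some call returns an anti-monotone edge, and ``monotone'' otherwise.
\end{enumerate}
\end{framed}

\subsection{Final analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both endpoints of a returned edge have already been queried, so by Lemma~\ref{lem:search} the algorithm makes at most $\lceil1/\eps^2\rceil(4k+2)$ queries. If $f$ is monotone, it has no anti-monotone edge, and the output is always ``monotone.''

Suppose that $f$ is $\eps$-far from monotone. Every bi-chromatic edge in a direction $i$ with $w_i<0$ is anti-monotone. By Lemmas~\ref{lem:search} and~\ref{lem:negative}, each call therefore returns an anti-monotone edge with probability at least
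\[
\sum_{i:\,w_i<0}\Inf_i(f)^2\ge\frac{4\eps^2}3.
\]
The probability that no call does so is at most $\exp\big(-\tfrac43\eps^2\lceil1/\eps^2\rceil\big)\le e^{-4/3}<1/3$.
\end{proof}

\end{document}
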